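# A Short Analysis of k-means++ under Approximation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for k-means clustering is commonly started from centers chosen by k-means++ seeding. Agarwal, Jaiswal and Pal [AJP13] studied this seeding on approximation-stable datasets with large optimal clusters. Their main theorem gives an 8-approximation with probability $\Omega(1/k)$. We give a short, self-contained proof, which yields a 7-approximation with probability at least $1/(3k)$. It follows one quantity: how much remains of a fixed budget for badly placed centers. We also show that a non-degeneracy condition, implicit in the original argument, cannot be dropped.

## 1 Introduction

In the k-means problem we are given a set $\mathcal X$ of $n$ points in $\mathbb R^d$. We look for a set $S$ of $k$ centers minimizing $\phi_S(\mathcal X)$, where

$$\phi_S(A)=\sum_{x\in A}D^2(x,S),\qquad D(x,S)=\min_{c\in S}\|x-c\|.$$

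Equivalently, we look for a cheapest *clustering*: a partition of $\mathcal X$ into $k$ parts, each served by its centroid. Fix an optimal clustering $C_1^*,\dots,C_k^*$, with centroids $c_1^*,\dots,c_k^*$ and cost $\mathrm{OPT}$. The k-means++ seeding algorithm is the following.

> (**SampAlg**) Begin with one uniformly random point of $\mathcal X$. While the current set $S$ has fewer than $k$ centers, add a point $x\in\mathcal X$ drawn with probability $D^2(x,S)/\phi_S(\mathcal X)$.

An optimal cluster is *covered* once it contains a chosen center.

**Previous work.** Arthur and Vassilvitskii [AV07] proved that **SampAlg** is an $O(\log k)$-approximation in expectation. The constant was improved in [MRS20, KN26, Red26]. On general inputs, the chance of a constant approximation can be exponentially small [BR11]. Jaiswal and Garg [JG12] obtained probability $\Omega(1/k)$ under the separation condition of Ostrovsky et al. [ORSS06]. Agarwal, Jaiswal and Pal [AJP13] carried that analysis over to the stability condition of Balcan, Blum and Gupta [BBG09]. We know of no other proof of their theorem.

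Their proof imports a structural lemma from [BBG09] and uses it to discard two exceptional sets of points. For the remaining points, it compares distances to sampled centers with distances to optimal centers. It then combines this comparison, through Jensen's and Markov's inequalities, with a second imported lemma. That lemma (their Lemma 4) says that, conditioned on no cluster being hit twice, the covered clusters cost at most 4 times their optimum in expectation. It does not follow directly from the lemmas of [AV07] cited for it. Those concern a single draw and give the constant 8, which can be lowered to 5 and no further [MRS20]. Moreover, conditioning on later draws changes the distribution of earlier centers.

**Our results.** We use the same stability condition as [AJP13].

**Definition 1 ($(1+\alpha,\epsilon)$-approximation stability).** *The dataset $\mathcal X$ is $(1+\alpha,\epsilon)$-approximation stable if every clustering of cost at most $(1+\alpha)\mathrm{OPT}$ can be turned into $C_1^*,\dots,C_k^*$, up to the names of the parts, by moving at most $\epsilon n$ points.*

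**Theorem 1 (Main Theorem).** *Let $0<\epsilon,\alpha\le1$ and $\epsilon n\ge\alpha/2$. Suppose that $\mathcal X$ is $(1+\alpha,\epsilon)$-approximation stable and that every optimal cluster has at least $60\epsilon n/\alpha^2$ points. Then, with probability at least $1/(3k)$, the centers returned by* **SampAlg** *cost at most $7\cdot\mathrm{OPT}$.*

**Theorem 2 (Main Theorem, large $\alpha$).** *The same conclusion holds for $(1+\alpha,\epsilon)$-approximation stable data with $\alpha>1$, if $\epsilon n\ge1/2$ and every optimal cluster has at least $60\epsilon n$ points.*

These are Theorems 1 and 2 of [AJP13] with better constants. We do not treat their extension to approximate metrics.

**Negative result for small clusters.** The lower bound on $\epsilon n$ is not written in [AJP13]. It is implicit there, because their Lemma 1(a) rests on moving $\epsilon n$ points, and it holds whenever Definition 1 allows even one point to move. With no such bound, the hypothesis on cluster sizes can be vacuous, and the statement becomes false.

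**Theorem 3.** *For every $k\ge9$ there is a dataset, with $\alpha=1/4$ and $\epsilon n=\alpha/240$, that meets all other hypotheses of Theorem 1 and on which* **SampAlg** *finds an 8-approximation with probability $o(1/k)$.*

Remark 1 shows that our proof loses no case to which the original argument applies.

**Our approach.** We give the algorithm a fixed budget for the extra cost of using sampled points in place of centroids. While the budget lasts, each uncovered cluster costs more than all covered clusters together. This comparison is deterministic, so we never have to average a ratio of random costs or condition on later draws. Stability is applied once, directly to the sampled centers, which replaces the exceptional sets and the distance comparison.

Several ingredients are borrowed. Moving points to contradict stability comes from [BBG09], the summed triangle inequality in Lemma 2 from [AV07], and the telescoping product from [JG12, AJP13]. Reserving a multiple of the optimal cost for each uncovered cluster appears in [AV07] and in the supermartingale of [MRS20]. Lemma 2 is a truncated form of the factor-5 lemma of [MRS20], with a shorter proof. What we add is to subtract such a potential from a fixed budget and cut it off at zero, so that one inequality controls both coverage and cost.

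## 2 Proof of Theorems 1 and 2

If $\mathrm{OPT}=0$, the points occupy at most $k$ locations, and **SampAlg** picks new locations until its cost is zero. Otherwise, scale the data so that $\mathrm{OPT}=1$. Let $n_j=|C_j^*|$ and $\mathrm{OPT}_j=\phi_{\{c_j^*\}}(C_j^*)$, so that $\sum_j\mathrm{OPT}_j=1$.

Put $m=\lfloor\epsilon n\rfloor+1$. Since $m\le\max\{1,2\epsilon n\}\le2\epsilon n/\alpha$, the size hypothesis gives

$$n_j\ge 30m/\alpha\qquad\text{for all } j. \tag{1}$$

This is all we use about the cluster sizes and about the size of $\epsilon n$.

Define the *excess* of a point $x\in C_j^*$ to be $h(x)=n_j\|x-c_j^*\|^2$. Expanding squares around the centroid gives

$$\sum_{y\in C_j^*}\|x-y\|^2=\mathrm{OPT}_j+h(x). \tag{2}$$

We first show that centers of small excess leave every uncovered cluster expensive.

**Lemma 1.** *Let $S\subseteq\mathcal X\setminus C_j^*$ be nonempty, with $h(c)\le6$ for all $c\in S$. Then $\phi_S(C_j^*)\ge7$.*

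*Proof.* Let $r^2=\alpha/(4m)$. By (1), each $c\in S$ has squared distance at most $6\alpha/(30m)\le r^2$ from its own centroid.

Suppose that $m$ points of $C_j^*$ lie within distance $r$ of $S$. Each of them is within $2r$ of the centroid of another optimal cluster; move it to that cluster. Even with the old centroids, the new clustering costs at most $1+m(2r)^2=1+\alpha$. Restoring the optimal clustering takes $m$ moves if the parts keep their names, and at least $n_l-m\ge m$ moves if some part $l$ is renamed. As $m>\epsilon n$, this contradicts stability.

Hence $\phi_S(C_j^*)\ge(n_j-m)r^2\ge(30-\alpha)/4\ge7$. ∎

Next, a center drawn from an expensive cluster has small truncated excess.

**Lemma 2.** *Suppose that the current set of centers $S$ is empty or satisfies $\phi_S(C_j^*)\ge7$. Then the next center $x$ satisfies*

$$\mathbf E\big[\min\{h(x),6\}\mid x\in C_j^*\big]\le4\,\mathrm{OPT}_j.$$

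*Proof.* Let $p(x)$ be the probability of drawing $x$, given that the draw lands in $C_j^*$. We have

$$n_j\,p(x)\le2+\tfrac27\,(1+h(x)).$$

Indeed, for empty $S$ the left side is 1. Otherwise, sum $D^2(x,S)\le2D^2(y,S)+2\|x-y\|^2$ over $y\in C_j^*$, apply (2) with $\mathrm{OPT}_j\le1$, and divide by $\phi_S(C_j^*)\ge7$.

Since $(1+h)\min\{h,6\}\le h+6h=7h$, it follows that

$$p(x)\min\{h(x),6\}\le 4h(x)/n_j=4\|x-c_j^*\|^2.$$

Now sum over $x\in C_j^*$. ∎

Let $S_i$ be the set of the first $i$ centers, and let $U_i$ index the clusters they leave uncovered. From a budget of 6, we pay the excess of each center and reserve $4\,\mathrm{OPT}_j$ for each uncovered cluster. That is, if no cluster has been hit twice, let

$$Y_i=\max\Big\{0,\ 6-\sum_{c\in S_i}h(c)-4\sum_{j\in U_i}\mathrm{OPT}_j\Big\},$$

and otherwise let $Y_i=0$. Then $Y_0=2$ and $0\le Y_i\le6$. By (2),

$$Y_i>0\quad\Longrightarrow\quad\sum_{j\notin U_i}\phi_{S_i}(C_j^*)\le1+\sum_{c\in S_i}h(c)<7. \tag{3}$$

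**Lemma 3.** *We have $\mathbf E[Y_1]\ge2$, and $\mathbf E[Y_{i+1}\mid S_i]\ge\frac{k-i}{k-i+1}\,Y_i$ for $1\le i<k$.*

*Proof.* Fix $S_i$ with $0\le i<k$. We may assume $Y_i>0$. If $i=0$, the next center $x$ certainly lands in an uncovered cluster. If $i\ge1$, each of the $k-i$ uncovered clusters costs at least 7 by Lemma 1, while the covered clusters together cost less than 7 by (3). So $x$ lands in an uncovered cluster with probability at least $\frac{k-i}{k-i+1}$.

Suppose it lands in the uncovered cluster $C_j^*$. Because $Y_i+4\,\mathrm{OPT}_j\le6$,

$$Y_{i+1}=\max\{0,\ Y_i+4\,\mathrm{OPT}_j-h(x)\}\ \ge\ Y_i+4\,\mathrm{OPT}_j-\min\{h(x),6\}.$$

By Lemma 2, the right side has expectation at least $Y_i$, given $x\in C_j^*$. All other outcomes have $Y_{i+1}=0$, and the lemma follows. ∎

*Proof of Theorem 1.* By Lemma 3,

$$6\cdot\mathbf{Pr}[Y_k>0]\ \ge\ \mathbf E[Y_k]\ \ge\ 2\prod_{i=1}^{k-1}\frac{k-i}{k-i+1}=\frac2k.$$

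When $Y_k>0$, every cluster is covered, and (3) gives $\phi_{S_k}(\mathcal X)<7$. ∎

*Proof of Theorem 2.* Stability for some $\alpha>1$ implies stability for $\alpha=1$. Apply Theorem 1 with $\alpha=1$. ∎

**Remark 1.** The argument of [AJP13] starts from the conclusion of their Lemma 1(a): for fewer than $\epsilon n$ points do the squared distances to the two nearest optimal centers differ by at most $\alpha\,\mathrm{OPT}/(\epsilon n)$. Whenever that conclusion holds, our proof needs no lower bound on $\epsilon n$. Take $m$ to be the real number $\epsilon n$. Then (1) is immediate, and that conclusion replaces the moving argument in Lemma 1.

**Remark 2.** If $\epsilon n\ge1/2$, the hypotheses of Theorem 1 give $n_j\ge30m/\alpha^2$, so the last line of Lemma 1 yields $7/\alpha$. With $u=k-i$, the factor in Lemma 3 becomes $u/(u+\alpha)\ge e^{-\alpha/u}$. The success probability is then at least $\frac13(ek)^{-\alpha}$.

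## 3 Small Clusters

This section proves Theorem 3 and is not needed for Theorems 1 and 2. The dataset consists of one large cluster and $k-1$ singletons. Instances of this shape are used for lower bounds on the expected cost in [KN26, Red26].

Let $M=k^3$. Let $\mathcal X$ consist of mutually orthogonal vectors: $k-1$ *long* ones of squared length $M$, and $M$ *short* ones of squared length 1. Take $\alpha=1/4$ and $\epsilon=1/(960n)$. Then $60\epsilon n/\alpha^2=1$, so the size hypothesis holds.

**Lemma 4.** *The dataset $\mathcal X$ is $(1+\alpha,\epsilon)$-approximation stable, and $\mathrm{OPT}=M-1$.*

*Proof.* By orthogonality, a part $A$ costs $\sum_{x\in A}(1-1/|A|)\|x\|^2$. The clustering that isolates every long vector therefore costs $M-1$. In any other clustering, some long vector is not alone and contributes at least $M/2$, while the short vectors contribute at least $M-k$. The total exceeds $\frac54M$. So the only clustering of cost at most $(1+\alpha)\mathrm{OPT}$ is the optimal one. ∎

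*Proof of Theorem 3.* An unchosen long vector costs more than $M$. An 8-approximation thus leaves at most seven long vectors unchosen, and so contains at most eight short centers.

The first center is long with probability at most $k^{-2}$. Suppose it is short. From then on, each unchosen long vector has sampling weight $M+1$, and each unchosen short vector has weight 2. The total weight of the short vectors stays between $2(M-k)\ge\frac32(M+1)$ and $2(M+1)$. So when $u\ge1$ long vectors remain, the next center is long with probability at most $u/(u+3/2)$, and short with probability at most $2/u$.

A successful run must bring $u$ from $k-1$ down to 7 with at most seven further short centers. Summing over the values of $u$ at which these are drawn, the success probability is at most

$$k^{-2}+\Big(1+\sum_{u=8}^{k-1}\frac2u\Big)^{7}\ \prod_{u=8}^{k-1}\frac{u}{u+3/2}=O\big(k^{-3/2}\log^7k\big)=o(1/k).\qquad∎$$
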